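\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}

\title{How Often Is Optimal? Tight Bounds for Costly MILP Re-solving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the objective of a Mixed-Integer Linear Program (MILP) is estimated from a data stream, re-solving improves the solution but has a price $C$. \citet{ai2025} bound the number of re-solves that an optimal policy makes in a stable environment, given a change probability $\rho$ per step and a loss between $Ln^{-\alpha}$ and $Un^{-\alpha}$ after $n$ samples. Their bound scales as $1/C$ and is vacuous unless $\rho C>U-L$. We determine the worst-case number of re-solves for every cost, change probability and horizon, up to a factor depending only on $\alpha$. For an infinite horizon and $\rho\to0$, it has order $(U/(C\rho^{1-\alpha}))^{1/(1+\alpha)}$ if $\alpha<1$, order $\log(1/\rho)$ if $\alpha=1$, and order $\log\log(1/\rho)$ if $\alpha>1$. We find the exact leading constant whenever $\alpha\ne1$. The same orders hold for optimal policies that choose their times and solutions from the data. Finally, we prove that optimal re-solving intervals never decrease when the horizon is infinite and the loss decrements are log-convex, as they are for every power law. The earlier monotonicity result concerned only a sequence of lower bounds.
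\end{abstract}

\section{Introduction}\label{sec:intro}
A routing or production plan computed from a few observations becomes worth revising as more arrive, even if nothing in the underlying system has changed. Each revision requires another MILP solve and another change of plan. Its benefit lasts only until the next revision or the next shift in the environment. An operator therefore needs to know how many revisions are worthwhile and how they should be spaced.

\citet{ai2025} formulate this question with a re-solving cost $C$, a change probability $\rho$, and a loss between $Ln^{-\alpha}$ and $Un^{-\alpha}$ for a solution based on $n$ samples. Their main result, Theorem~3.3, states that during a stable stretch of length $T$ the optimal policy re-solves at most
\begin{equation}\label{eq:old}
\min\Big\{T,\ \frac{\log(\rho C/(\rho C+L-U))}{\log(U/L)}\Big\}
\end{equation}
times. It also states that a certain sequence of lower bounds on the re-solving times has increasing gaps.

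The second term of \eqref{eq:old} is defined only for $\rho C>U-L$. So when changes are rare, which is the motivating case, the bound is just $T$. Moreover, the argument treats the loss as a function of the sample size alone, whereas an optimal policy can react to the samples themselves. The spacing of the optimal times is also left open.

\paragraph{Our Contributions.}
We address each of these points.

First, we determine the worst-case number of re-solves up to a factor depending only on $\alpha$, simultaneously for all $C,U,\rho$ and $T$ (Theorem~\ref{thm:main}). The upper bound needs no lower bound on the loss and covers data-dependent policies. For example, any MILP with a bounded feasible set and bounded noise variance needs $O(\rho^{-1/3})$ re-solves in expectation at a fixed cost $C$, however long the environment stays stable.

Second, we find the exact leading constant as $\rho\to0$ in the model of \citet{ai2025}, for every $\alpha\ne1$ (Theorem~\ref{thm:constant}). It is the same for all $L<U$.

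Third, we prove that the optimal intervals themselves are nondecreasing, with no rounding error, when the loss decrements are log-convex (Theorem~\ref{thm:interval}). An example shows that the two-sided bound on the loss does not imply this, even together with convexity.

\subsection{Related Works}
Three bodies of work bear on our results.

\paragraph{Re-solving and retraining schedules.}
Our model comes from \citet{ai2025}, as does the idea of testing a schedule by deleting one re-solve. We know of no earlier improvement of \eqref{eq:old}. For model retraining, \citet{mahadevan2023} give cost-aware rules, and \citet{regol2025} bound the optimal number of retrains by $T-\Theta(\sqrt C)$. \citet{digalakis2025} show that a single switch under a power-law learning curve is best made at a time of order $T^{1/(1+\alpha)}$. \citet{nguyen2026} finds how many revisions a Bayesian learner with risk of order $1/n$ needs to meet a prescribed excess loss, and shows that deterministic checkpoints suffice. That work also divides doubling epochs into equal blocks. Our question is different: we bound the count of every policy that is exactly optimal for a discounted objective.

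\paragraph{Inspection and lot sizing.}
Square-root laws for the density of costly interventions are classical \citep{keller1974,barbosa1978}, and one of the terms in our density $\nu$ below is of this kind. \citet{barlow1963} derive monotone inspection intervals for log-concave failure densities from a first-order recurrence in continuous time. Their result suggested our log-convexity hypothesis. Integer times admit no such recurrence, so we use an exchange argument. It draws on monotone comparative statics \citep{topkis1978} and on the summation-by-parts method of \citet{quah2009}.

\paragraph{Learning with few switches.}
Grids with $O(\log\log T)$ points are familiar from stochastic online learning with switching costs or batches \citep{cesa2013,perchet2016}. We use grids of this type where re-solves are sparse.

\section{Preliminaries}\label{sec:prelim}
Let $\cX$ be the compact feasible set of an MILP. In a stable environment, the objectives $c_1,c_2,\dots$ are independent draws from a distribution with mean $\mu$. \emph{Step} $n$ is the decision made after $n$ observations, which is time $n+1$ in \citet{ai2025}. The steps are $1,\dots,T$, where $T=\infty$ is allowed. Put $\gamma=1-\rho\in(0,1)$, and define the loss of $x\in\cX$ by
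\[
R(x)=\gamma\big(\mu^\top x-\min_{x'\in\cX}\mu^\top x'\big).
\]
Benchmarking against the realized objective instead would add a term that no policy affects.

A policy solves at step~1. At each step $n\ge2$, it either re-solves ($\xi_n=1$) or keeps $x_n=x_{n-1}$ ($\xi_n=0$). We set $\xi_1=0$. Following Theorem~3.1 of \citet{ai2025}, the risk of a change enters as a discount, and we call a policy \emph{optimal} if it minimizes
\[
J=\E\sum_{n=1}^T\gamma^{n}\big(R(x_n)+C\xi_n\big).
\]
We study the undiscounted count $K=\sum_n\xi_n$. This is the number of re-solves after the initial solve, given that no change occurs. We consider two models.

\paragraph{Curve model.}
A solve at step $n$ gives a solution with expected loss $\ell(n)\ge0$, where $\ell$ need not be monotone. A policy is a deterministic \emph{schedule} $S\subseteq\{2,\dots,T\}$. This is the model in which \eqref{eq:old} is derived. We list the solves as $1=n_0<n_1<\dots<n_K$, put $n_{K+1}=T+1$, and write $\Delta_k=n_{k+1}-n_k$.

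\paragraph{Adaptive model.}
The distribution of the objectives is drawn from an arbitrary prior. A policy chooses when to re-solve, and which feasible solution to install, from past observations and private randomness. Here $\ell(n)$ denotes the infimum of $\E R(x)$ over all rules $x$ that use $n$ observations. It is automatically nonincreasing.

\medskip
In both models, $\delta_n=\ell(n-1)-\ell(n)$ for $n\ge2$. Constants hidden by $\lesssim$ and $\asymp$ depend only on the exponent $\alpha$ introduced next. We use $\gamma^\infty=0$ and $\min\emptyset=\infty$.

\section{Theoretical Analysis}\label{sec:theory}
Our upper bounds use only one side of the decay assumption of \citet{ai2025}.

\begin{assumption}\label{ass:decay}
There are $U,\alpha>0$ such that $\ell(n)\le Un^{-\alpha}$ for all $n\ge1$.
\end{assumption}

Their two-sided assumption says that $\ell$ belongs to
\[
\cB(L,U)=\{\ell:\ Ln^{-\alpha}\le\ell(n)\le Un^{-\alpha}\text{ for all }n\ge1\}.
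\]
Let $\lambda=U/C$ and $H=\min\{T,1/\rho\}$, and define
\[
\nu(t)=\min\Big\{1,\ \sqrt{\frac{\lambda}{t^{1+\alpha}}},\ \frac{\lambda}{\rho\,t^{1+\alpha}}\Big\},\qquad
g(t)=e+\frac{t^{\alpha-1}}{\lambda},
\]
\[
P=\int_1^T\nu(t)\,dt,\qquad Q=\int_1^H\frac{dt}{t\log g(t)}.
\]
The three terms of $\nu$ correspond to three limits on the re-solving rate. There is at most one re-solve per step, a re-solve must repay its cost before the next one, and it must repay its cost before the environment changes. The integral $Q$ accounts for ranges in which the sample size grows by a large factor, about $g(t)$, between re-solves.

\begin{theorem}\label{thm:main}
Let $\alpha,U,C>0$, $\rho\in(0,1)$ and $1\le T\le\infty$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:decay}, every optimal policy in either model satisfies
\[
\E K\le\min\big\{T-1,\ \lambda/\rho,\ 11+8P+7\max\{1,\alpha\}\,Q\big\}.
\]
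\item[(b)] Each model has an instance with $\ell(n)=Un^{-\alpha}$ in which optimal policies exist and all of them satisfy $1+\E K\gtrsim1+P+Q$. In the adaptive model, one can take $\cX=\{0,1\}^D$ for some $D$.
\end{enumerate}
\end{theorem}

The curve in (b) lies in $\cB(L,U)$ for every $L\le U$, so the bound is tight under the two-sided assumption as well. Requiring a solve at step~1 does not restrict (a) in the curve model. If the first solve is postponed to step $a$, the rest of the schedule is optimal for the curve $n\mapsto\ell(a-1+n)$, which still satisfies Assumption~\ref{ass:decay}.

When $\rho C\le U-L$, Theorem~\ref{thm:main} replaces the trivial bound $T$ by one that stays finite as $T\to\infty$. When $U-L<\rho C\le U$, the second term of \eqref{eq:old} is at least $\lambda/\rho$, by Bernoulli's inequality $(L/U)^{\lambda/\rho}\ge1-(U-L)/(\rho C)$. Our bound is therefore at least as strong there too. Evaluating the integrals reveals a transition at $\alpha=1$.

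\begin{corollary}\label{cor:rates}
Let $T=\infty$, and let $K^*$ be the supremum of $\E K$ over instances satisfying Assumption~\ref{ass:decay} and their optimal policies, in either model. Then
\[
1+K^*\asymp1+
\begin{cases}
(\lambda/\rho^{1-\alpha})^{1/(1+\alpha)}+\Lambda,&\alpha<1;\\[3pt]
\sqrt\lambda\,\log(e/\rho)+\log(1/\rho)/\log(e+1/\lambda),&\alpha=1;\\[3pt]
\lambda^{1/(1+\alpha)}+\Lambda,&\alpha>1,
\end{cases}
\]
where $\Lambda=\big|\log\log(e+1/\lambda)-\log\log(e+\rho^{1-\alpha}/\lambda)\big|$.
\end{corollary}

Since no lower bound on $\ell$ is needed, we also obtain a guarantee from moment conditions alone.

\begin{corollary}\label{cor:moment}
In the adaptive model, suppose that $\cX$ has Euclidean diameter at most $B$ and $\E\|c_1-\mu\|_2^2\le\sigma^2$. For every prior and horizon, every optimal policy satisfies
\[
\E K=O\Big(1+\Big(\frac{B\sigma}{C\sqrt\rho}\Big)^{2/3}+\log\log\Big(e+\frac{C}{B\sigma}\Big)\Big),
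\]
with an absolute implied constant.
\end{corollary}

We next give the leading constant when changes are rare.

\begin{theorem}\label{thm:constant}
In the curve model, let $T=\infty$, fix $\alpha$, $C$ and $0<L<U$, and let $\rho\to0$.
\begin{enumerate}
\item[(a)] If $\alpha<1$, the largest $K$ among optimal schedules for curves in $\cB(L,U)$ is
\[
(\kappa_\alpha+o(1))\Big(\frac{U}{C\rho^{1-\alpha}}\Big)^{\frac1{1+\alpha}},
\qquad\text{where}\quad
\kappa_\alpha=\int_0^\infty\big(\alpha x(1-e^{-x})\big)^{\frac1{1+\alpha}}\frac{dx}{x^2}.
\]
\item[(b)] If $\alpha>1$, then uniformly over curves in $\cB(L,U)$ and their optimal schedules,
\[
K=(1+o(1))\frac{\log\log(1/\rho)}{\log\alpha}.
\]
\end{enumerate}
\end{theorem}

We now turn from the number of re-solves to their spacing.

\begin{theorem}\label{thm:interval}
In the curve model with $T=\infty$, suppose that $\delta_n>0$ and that $\delta_{n+1}/\delta_n$ is nondecreasing. This holds for $\ell(n)=Un^{-\alpha}$ with any $\alpha>0$. Then every optimal schedule satisfies
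\[
\Delta_0\le\Delta_1\le\dots\le\Delta_{K-1}.
\]
Moreover, any schedule $n_1'<\dots<n'_{K'}$ that is optimal for a cost $C'>C$ has $K'\le K$ and $n'_k\ge n_k$ for all $k\le K'$.
\end{theorem}

Ordinary diminishing returns are not enough for this conclusion.

\begin{example}\label{ex:convex}
Take $T=\infty$, $\rho=1/2$, $C=8/5$ and $\ell(n)=\max\{4-n,0\}+\eta n^{-\alpha}$. This curve is decreasing and convex, and it lies in $\cB(\eta,U)$ for some $U$. For small $\eta>0$, every optimal schedule has $\Delta_0=2$ and $\Delta_1=1$.
\end{example}

The proofs for this section are in Appendix~\ref{app:theory}.

\section{Methodology}\label{sec:method}
The results rest on two lemmas, which we prove in Appendix~\ref{app:method}.

\paragraph{Comparison with a fixed schedule.}
A bound on $J$ says little about $K$, because late re-solves have exponentially small weight in $J$. We instead compare the optimal policy with the policies that abandon it at step $n$ for a fixed schedule, one for each $n$. A suitable weighted sum of these comparisons cancels the discount.

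\begin{lemma}\label{lem:compare}
In either model, suppose that $\ell$ is finite and nonincreasing. For $S\subseteq\{2,\dots,T\}$, let $w_j=\min\{m\in S\cup\{T+1\}:m\ge j\}-j$. Every optimal policy satisfies
\begin{equation}\label{eq:compare}
\E K\le|S|+\frac1C\sum_{j=2}^T\delta_j\frac{1-\gamma^{w_j}}\rho
\le|S|+\frac1C\sum_{j=2}^T\delta_j\min\{w_j,1/\rho\}.
\end{equation}
\end{lemma}

Thus any deterministic schedule bounds the count of the optimal adaptive policy, and we never need to compute that policy.

\paragraph{Exchanging initial segments.}
For a summable sequence $a=(a_j)_{j\ge1}$ of nonnegative numbers and a finite set $S$ of positive integers, put
\[
S(j)=\min\{m\in S:m\ge j\},\qquad G_a(S)=\sum_{j\ge1}a_j\gamma^{S(j)}-\sum_{m\in S}\gamma^m.
\]
After each solve, the remainder of an optimal schedule maximizes a function of this form, where $a$ lists the future decrements in units of $\rho C$. Log-convexity means that moving to a later solve shrinks the near decrements by a larger factor than the distant ones. The next lemma shows that this can only lengthen the wait.

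\begin{lemma}\label{lem:exchange}
Let $a'_j=r_ja_j$, where $(r_j)$ is nondecreasing with values in $[0,1)$. If $S$ maximizes $G_a$ and $S'$ maximizes $G_{a'}$, then $\min S\le\min S'$.
\end{lemma}

\section{Conclusion and Discussion}
We have determined the worst-case order of the number of optimal re-solves throughout the parameter range, and shown that data dependence does not change it. We have also found the leading constants in the curve model for $\alpha\ne1$, and a condition under which optimal intervals never shrink.

The constant at $\alpha=1$ remains open, as does the constant in the adaptive model for $\alpha<1$. Like the theorem they improve, our results count re-solves within a stable environment. Counting the additional re-solves caused by delayed or false change detection is a separate problem.

\appendix
\section{Omitted Proofs in Section~\ref{sec:theory}}\label{app:theory}

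\subsection{Proof of Theorem~\ref{thm:main}}
We begin with some properties of optimal schedules. For $k\ge1$, write $d_k=\ell(n_{k-1})-\ell(n_k)$.

\begin{lemma}\label{lem:basic}
In the curve model with bounded $\ell$, an optimal schedule exists. Every optimal schedule is finite and satisfies
\begin{align}
d_k(1-\gamma^{\Delta_k})&\ge\rho C&&(1\le k\le K),\label{eq:delete}\\
(\ell(n_k)-\ell(m))\min\{n_{k+1}-m,1/\rho\}&\le2C&&(0\le k\le K,\ n_k<m<n_{k+1}).\label{eq:insert}
\end{align}
It is also optimal for the nonincreasing curve $\bar\ell(n)=\min_{m\le n}\ell(m)$.
\end{lemma}

\begin{proof}
Schedules form a compact space in the product topology, and $J$ is continuous on it. This gives existence. Deleting $n_k$ changes $J$ by $\gamma^{n_k}(d_k(1-\gamma^{\Delta_k})/\rho-C)$, which proves \eqref{eq:delete}. In particular $d_k\ge\rho C$, so the schedule is finite. Inserting $m$ gives \eqref{eq:insert} in the same way, since $(1-\gamma^w)/\rho\ge\frac12\min\{w,1/\rho\}$.

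For the last claim, take an optimal schedule for $\bar\ell$ with the least sum of steps. Suppose $\bar\ell(n_k)\ne\ell(n_k)$ for some $k$. Then $\bar\ell(n_k-1)=\bar\ell(n_k)\le\bar\ell(n_{k-1})-\rho C$, so $n_k-1>n_{k-1}$. Moving $n_k$ to $n_k-1$ changes the cost under $\bar\ell$ by
\[
\gamma^{n_k-1}\big(\rho C-\bar\ell(n_{k-1})+\bar\ell(n_k)\big)\le0,
\]
contradicting the choice of schedule. Hence this schedule costs the same under both curves. Since $\bar\ell\le\ell$, the two optimal values agree, and every optimal schedule for $\ell$ is optimal for $\bar\ell$.
\end{proof}

\paragraph{Upper bound.}
By Lemma~\ref{lem:basic}, we may assume that $\ell$ is nonincreasing. The bound $T-1$ is trivial, and $S=\emptyset$ in Lemma~\ref{lem:compare} gives $\lambda/\rho$.

For the third bound, we build $S$ block by block. Consider an integer block $(m,m+\Delta]$. Its decrements sum to at most $Um^{-\alpha}$. Putting all of the block in $S$ contributes $\Delta$ to the right side of \eqref{eq:compare}. Putting none of it in $S$ contributes at most $\lambda m^{-\alpha}/\rho$. Taking the points $m+\lceil i\Delta/q\rceil$ for $1\le i\le q$ makes $w_j\le\Delta/q$ on the block, and so contributes at most $q+\lambda m^{-\alpha}\Delta/q$. With $q=\lceil\sqrt{\lambda m^{-\alpha}\Delta}\,\rceil$, the best of the three choices contributes at most
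\begin{equation}\label{eq:block}
\min\big\{\Delta,\ 1+2\sqrt{\lambda m^{-\alpha}\Delta},\ \lambda m^{-\alpha}/\rho\big\}.
\end{equation}

We use the blocks $(m_k,m_{k+1}]$, where $m_0=1$ and, as long as $m_k<T$,
\[
m_{k+1}=\begin{cases}\min\{T,m_k\lceil g(m_k)\rceil\},&m_k<H;\\ \min\{T,2m_k\},&m_k\ge H.\end{cases}
\]
Fix a left endpoint $m$ and put $b=\lambda m^{1-\alpha}$. Then $g(m)=e+1/b$ and $m\nu(m)=\min\{m,\sqrt b,b/(\rho m)\}$.

Suppose $m<H$. Then $\Delta\le mg(m)$, so \eqref{eq:block} is at most $1+2\sqrt{eb+1}\le3+4\sqrt b$. If $b\le1$, this is at most $7$. If $b>1$, then $\Delta\le4m$ and $m\nu(m)=\min\{m,\sqrt b\}$. In both cases \eqref{eq:block} is at most $7+4m\nu(m)$.

Suppose $m\ge H$. Then $\rho m\ge1$ and $\Delta\le m$, so \eqref{eq:block} is at most $\min\{m,1+2\sqrt b,b/(\rho m)\}$. If $b\ge1$, this is at most $3m\nu(m)$. If $b<1$, it is at most $b/(\rho m)=m\nu(m)$.

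It remains to sum over the blocks. Consecutive left endpoints satisfy $m_k\ge2m_{k-1}$, and $\nu$ is nonincreasing. Hence $m_k\nu(m_k)\le2\int_{m_{k-1}}^{m_k}\nu$, and the sum of $m_k\nu(m_k)$ over all left endpoints is at most $1+2P$. Next, for $m\le t\le mg(m)$,
\[
g(t)\le g(m)\max\{1,(t/m)^{\alpha-1}\}\le g(m)^{\max\{1,\alpha\}}.
\]
So each block with $m_{k+1}<H$ contributes at least $1/\max\{1,\alpha\}$ to $Q$. Therefore at most $1+\max\{1,\alpha\}Q$ blocks have $m_k<H$, and
\[
\E K\le7(1+\max\{1,\alpha\}Q)+4(1+2P).
\]
This proves (a).

\paragraph{Lower bound in the curve model.}
Let $\ell(n)=Un^{-\alpha}$ and fix an optimal schedule. The $K+1$ intervals $[a,a')=[n_k,n_{k+1})$ cover $[1,T]$. It suffices to show that each contributes $\lesssim1$ to both $P$ and $Q$. Put $\Delta=a'-a$.

Suppose $a'\le4a$. The contribution to $Q$ is at most $\log4$, and the contribution to $P$ is at most $\Delta\nu(a)$. The latter is at most $1$ if $\Delta=1$. Otherwise take $m=a+\lfloor\Delta/2\rfloor$ in \eqref{eq:insert}. Since $a^{-\alpha}-m^{-\alpha}\ge\alpha(4a)^{-1-\alpha}\Delta/3$ and $a'-m\ge\Delta/2$, we obtain
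\[
\lambda a^{-1-\alpha}\Delta\min\{\Delta,1/\rho\}\lesssim1.
\]
The second term of $\nu$ (if $\Delta\le1/\rho$) or the third (otherwise) now gives $\Delta\nu(a)\lesssim1$.

Suppose $a'>4a$, where $a'=\infty$ is allowed. Put $a''=\min\{a',1/\rho\}$. Taking $m=2a$ in \eqref{eq:insert} gives $\lambda a^{-\alpha}a''\le\chi$ for some $\chi\ge1$ depending only on $\alpha$. If $a''=a'$, then $\int_a^{a'}\nu\le2\sqrt{\lambda a^{-\alpha}a'}\le2\sqrt\chi$. If $a''=1/\rho$, then $\int_a^\infty\nu\le\lambda a^{-\alpha}/(\alpha\rho)\le\chi/\alpha$. This bounds the contribution to $P$.

Only $t\in[a,a'']$ can contribute to $Q$, so assume $z=\log(a''/a)>0$. With $\alpha_0=\min\{1,\alpha\}$, such $t$ satisfy
\[
g(t)\ge\frac{t^{\alpha-1}}\lambda\ge\frac1\chi\Big(\frac ta\Big)^{\alpha}\frac{a''}t\ge\frac{e^{\alpha_0z}}\chi .
\]
The contribution to $Q$ is thus at most $z/\max\{1,\alpha_0z-\log\chi\}\le(1+\log\chi)/\alpha_0$.

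\paragraph{Lower bound in the adaptive model.}
Take $\cX=\{0,1\}^D$. Independently for each coordinate $i$, the prior draws a uniform sign $\varepsilon_i$ and an independent $z_i\in(0,1)$ with $-\log z_i\sim\mathrm{Gamma}(\alpha,1)$. Thus
\begin{equation}\label{eq:gamma}
\E z_i^{\,n-1}=n^{-\alpha}\qquad(n\ge1).
\end{equation}
Put $\mu_i=2U\varepsilon_i/(\gamma Dz_i)$. Given these parameters, the entries $c_{t,i}$ are independent. Each equals $0$ with probability $z_i$, and $\mu_i/(1-z_i)$ otherwise. A wrong choice of coordinate $i$ adds $2U/(Dz_i)$ to $R$.

Call $i$ \emph{hidden} at step $m$ if $c_{1,i}=\dots=c_{m,i}=0$. Under any policy,
\[
R(x_m)\ge Z_m:=\frac1D\sum_{i=1}^D\frac{2U}{z_i}\,\ind\{i\text{ is hidden at step }m\text{ and }x_{m,i}\text{ is wrong}\}.
\]
Conditionally on all the $z_i$, the first $m$ observations and the private randomness, the hidden signs are independent and uniform. So the law of $Z_m$ does not depend on the policy. It is that of an average of $D$ independent copies of a fixed variable with mean $U\E z_i^{m-1}=Um^{-\alpha}$. Setting $x_{m,i}=1$ exactly when the $i$th sample mean is negative gives $R(x_m)=Z_m$. Hence $\ell(m)=Um^{-\alpha}$.

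The $L^1$ law of large numbers and dominated convergence give
\[
\omega_D:=\sum_{n\ge1}\gamma^n\sum_{m\le n}\E|Z_m-\ell(m)|\longrightarrow0\qquad(D\to\infty).
\]
An optimal policy exists, because a Markov decision process with a Borel state space, finitely many actions and nonnegative costs has one \citep{strauch1966}; here the state is the history. Let $J^*$ be the cost of any optimal policy and $S$ its random set of re-solving steps. Let $J_\ell$ denote cost in the curve model. If $m$ is the last solve up to step $n$, then $R(x_n)\ge Z_m$. Also, every schedule is available as an adaptive policy. Therefore
\[
\E J_\ell(S)-\omega_D\le J^*\le\min J_\ell .
\]
Let $K_0$ be the least size of a minimizer of $J_\ell$. Schedules with fewer than $K_0$ elements form a compact set, so on that set $J_\ell\ge\min J_\ell+\zeta$ for some $\zeta>0$ independent of $D$. Hence $\PP(|S|<K_0)\le\omega_D/\zeta$, and $\E K\ge K_0/2$ for large $D$. The lower bound for the curve model now proves (b). \qed

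\subsection{Proof of Corollary~\ref{cor:rates}}
Theorem~\ref{thm:main} gives $1+K^*\asymp1+P+Q$. The function $\nu$ changes form at $t_1=\lambda^{1/(1+\alpha)}$ and $t_2=(\lambda/\rho^2)^{1/(1+\alpha)}$. Integrating its three pieces gives
\[
\int_0^\infty\nu=t_1+\frac{2(\rho t_2-t_1)}{1-\alpha}+\frac{\rho t_2}\alpha\quad(\alpha\ne1),
\qquad
\int_0^\infty\nu=\sqrt\lambda\,\Big(2+\log\frac1\rho\Big)\quad(\alpha=1).
\]
The first expression is $\asymp\rho t_2=(\lambda/\rho^{1-\alpha})^{1/(1+\alpha)}$ for $\alpha<1$, and $\asymp t_1$ for $\alpha>1$. In every case the integral differs from $P$ by at most $1$.

If $\alpha=1$, then $Q=\log(1/\rho)/\log(e+1/\lambda)$. Otherwise, differentiating $\log\log g$ shows that
\[
\Lambda=|1-\alpha|\int_1^{1/\rho}\frac{g(t)-e}{g(t)}\,\frac{dt}{t\log g(t)}\le|1-\alpha|\,Q.
\]
Where $\lambda t^{1-\alpha}\le1$, we have $(g-e)/g\ge1/(e+1)$. Elsewhere in $[1,1/\rho]$, we have $\nu(t)\ge1/t$. Thus $Q\le P+(e+1)\Lambda/|1-\alpha|$, and $P+Q\asymp P+\Lambda$. \qed

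\subsection{Proof of Corollary~\ref{cor:moment}}
We bound $\ell$ as in Example~A.1 of \citet{ai2025}. Let $\hat x$ be optimal for the sample mean $\bar c_n$, and let $x^*$ be optimal for $\mu$. Then
\[
R(\hat x)\le(\mu-\bar c_n)^\top(\hat x-x^*)\le B\|\bar c_n-\mu\|_2,
\]
so $\ell(n)\le B\sigma/\sqrt n$. The integrals $P$ and $Q$ are largest at $T=\infty$, and $\Lambda\le\log\log(e+1/\lambda)$ for $\alpha<1$. Theorem~\ref{thm:main}(a) and the preceding computation, with $\alpha=1/2$ and $U=B\sigma$, give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:constant}}
For (a), set $M=(\lambda/\rho^2)^{1/(1+\alpha)}$ and $N=\rho M=(\lambda/\rho^{1-\alpha})^{1/(1+\alpha)}$. As $\rho\to0$, we have $N\to\infty$ and $\log M=o(N)$. Define the continuous increasing function $x(\tau)>0$, for $\tau>0$, by
\[
\alpha\,x(\tau)\big(1-e^{-x(\tau)}\big)=\tau^{1+\alpha}.
\]
Writing $1/x(\tau)=\int_{x(\tau)}^\infty y^{-2}dy$ and applying Fubini's theorem gives $\kappa_\alpha=\int_0^\infty d\tau/x(\tau)$. This is finite because $0<\alpha<1$.

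\paragraph{Upper bound in (a).}
Call re-solve $k$ \emph{interior} to an interval if that interval contains $n_{k-1}$, $n_k$ and $n_{k+1}$. Any interval contains at most two re-solves that are not interior to it. Since every $d_k$ is positive, telescoping gives
\begin{equation}\label{eq:tail}
\sum_{k:\,n_{k-1}\ge t}d_k\le Ut^{-\alpha}\qquad(t>0).
\end{equation}

We first treat early re-solves. By \eqref{eq:delete}, $d_k\Delta_k\ge C$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, $[m,2m)$ therefore has at most $\sqrt{\lambda m^{1-\alpha}}$ interior re-solves. Fix $\tau_0>0$, sum over dyadic $m$, and use $\lambda M^{1-\alpha}=N^2$. The number of re-solves before $\tau_0M$ is $\lesssim\log M+\tau_0^{(1-\alpha)/2}N$ for small $\rho$.

For later re-solves, let $f(y)=1/(1-e^{-y})$ and $\beta=-\log\gamma$. The function $f$ is convex and decreasing. So for any $y>0$, \eqref{eq:delete} gives
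\[
\frac{d_k}{\rho C}\ge f(\beta\Delta_k)\ge f(y)+f'(y)(\beta\Delta_k-y).
\]
Taking $y=x(\tau)$ and rearranging, we obtain
\begin{equation}\label{eq:tangent}
1\le\phi(\tau)\,\beta\Delta_k+\psi(\tau)\frac{d_k}{\rho C},
\qquad
\psi(\tau)=\frac1{f(y)-yf'(y)},\quad\phi(\tau)=-f'(y)\psi(\tau).
\end{equation}
Here $\phi>0$ and $0<\psi\le1$. Also $\psi$ is increasing, since $(f-yf')'=-yf''<0$. From $y\phi+f(y)\psi=1$ and $f(y)/y=\alpha\tau^{-1-\alpha}$, we get
\begin{equation}\label{eq:identity}
\phi(\tau)+\alpha\tau^{-1-\alpha}\psi(\tau)=1/x(\tau).
\end{equation}

Fix $\tau_0<\tau_1<\dots<\tau_q<\tau_{q+1}=\infty$. Let $Y_i$ be the sum of $d_k/(\rho C)$ over the re-solves interior to $[\tau_iM,\tau_{i+1}M)$. By \eqref{eq:tail}, $\sum_{j\ge i}Y_j\le N\tau_i^{-\alpha}$. Put $\psi_i=\psi(\tau_i)$ for $i<q$, and $\psi_q=1$. These numbers are positive and nondecreasing, so summation by parts gives
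\[
\sum_{i=0}^q\psi_iY_i\le N\sum_{i=0}^q\psi_i(\tau_i^{-\alpha}-\tau_{i+1}^{-\alpha}).
\]
Apply \eqref{eq:tangent} with $\tau=\tau_i$ to the re-solves interior to the $i$th interval for $i<q$, and apply $1\le d_k/(\rho C)$ in the last interval. The number of re-solves from $\tau_0M$ onward is then at most
\[
2(q+1)+N\sum_{i<q}\Big[\frac\beta\rho\,\phi(\tau_i)(\tau_{i+1}-\tau_i)+\psi(\tau_i)(\tau_i^{-\alpha}-\tau_{i+1}^{-\alpha})\Big]+N\tau_q^{-\alpha}.
\]
None of these bounds depends on $\ell$. Divide by $N$ and let $\rho\to0$, so that $\beta/\rho\to1$. Then refine the partition of $[\tau_0,\tau_q]$. By \eqref{eq:identity}, the sum tends to $\int_{\tau_0}^{\tau_q}d\tau/x(\tau)\le\kappa_\alpha$. Finally, letting $\tau_0\to0$ and $\tau_q\to\infty$ gives $K\le(\kappa_\alpha+o(1))N$.

\paragraph{Lower bound in (a).}
We construct a staircase curve that forces a re-solve on every stair. Fix $\eta>0$ and $0<\tau_0<\tau_1$. Set $m_0=\lceil\tau_0M\rceil$ and
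\[
m_{i+1}=m_i+\big\lceil(1+\eta)x(m_i/M)/\rho\big\rceil,
\]
and stop at the first index $I$ with $m_I\ge\tau_1M$. The increments are uniformly $O(1/\rho)=o(M)$. Hence $m_{i+1}/m_i\to1$ uniformly, and convergence of Riemann sums gives
\[
\frac IN\longrightarrow\frac1{1+\eta}\int_{\tau_0}^{\tau_1}\frac{d\tau}{x(\tau)}.
\]
Define $\ell(n)=Um_{i+1}^{-\alpha}$ for $m_i\le n<m_{i+1}$ and $0\le i<I$, and $\ell(n)=Un^{-\alpha}$ elsewhere. This curve is nonincreasing. Since $L<U$, it lies in $\cB(L,U)$ for small $\rho$.

Fix $i<I$ and write $w=m_{i+1}-m_i$. We have $\delta_{m_i}\ge\alpha Um_{i+1}^{-1-\alpha}w$ and $\gamma^w\le e^{-x(m_i/M)}$. The definition of $x$ and the identity $UM^{-1-\alpha}=\rho^2C$ give
\[
\delta_{m_i}(1-\gamma^w)\ge(1+\eta)\Big(\frac{m_i}{m_{i+1}}\Big)^{1+\alpha}\rho C>\rho C
\]
for small $\rho$. So a schedule with no re-solve in $[m_i,m_{i+1})$ is strictly improved by inserting $m_i$. Every optimal schedule thus has $K\ge I$. Letting $\eta,\tau_0\to0$ and $\tau_1\to\infty$ proves (a).

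\paragraph{Proof of (b).}
For the upper bound, assume by Lemma~\ref{lem:basic} that $\ell$ is nonincreasing. Fix $\eta\in(0,1)$, and set $m_1=\lceil e\,\eta^{-1/(\alpha-1)}\rceil$ and $m_{i+1}=\lceil\eta m_i^\alpha\rceil$. The numbers $v_i=\eta^{1/(\alpha-1)}m_i$ satisfy $v_1\ge e$ and $v_{i+1}\ge v_i^\alpha$. So the first $I$ with $m_I\ge1/\rho$ is at most $2+\log\log(1/\rho)/\log\alpha$ for small $\rho$.

Apply Lemma~\ref{lem:compare} with $S=\{m_1,\dots,m_I\}$. In the second term of \eqref{eq:compare}, the block $(1,m_1]$ contributes at most $\lambda m_1$, and each block $(m_i,m_{i+1}]$ contributes at most $\lambda\eta$. The steps after $m_I$ contribute at most $\lambda m_I^{-\alpha}/\rho\le\lambda$. Thus $K\le(1+\lambda\eta)I+\lambda(m_1+1)$. Since $m_1$ does not depend on $\rho$ and $\eta$ is arbitrary, the upper bound follows.

For the lower bound, choose an integer $\theta\ge2$ with $U\theta^{-\alpha}\le L/2$. If $n_{k+1}>2\theta n_k$, then \eqref{eq:insert} with $m=\theta n_k$ gives $\min\{n_{k+1},1/\rho\}\le8Cn_k^\alpha/L$. Put $\chi=\max\{2\theta,8C/L\}$ and $\tilde n_k=\min\{n_k,1/\rho\}$. In all cases $\tilde n_{k+1}\le\chi\tilde n_k^\alpha$. As $\tilde n_0=1$ and $\tilde n_{K+1}=1/\rho$, iterating gives
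\[
\log(1/\rho)\le\frac{\alpha^{K+1}}{\alpha-1}\log\chi .
\]
Hence $K\ge\log\log(1/\rho)/\log\alpha-O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:interval}}
For a power law, \eqref{eq:gamma} gives $\delta_n=U\E[z_1^{n-2}(1-z_1)]$. So $\delta_{n+1}^2\le\delta_n\delta_{n+2}$ by the Cauchy--Schwarz inequality, and the hypothesis holds.

In general, the ratios $\delta_{n+1}/\delta_n$ are nondecreasing and $(\delta_n)$ is summable, so all these ratios are less than $1$. For $n'>n$, the quotient $\delta_{n'+j}/\delta_{n+j}$ is a product of consecutive ratios. It is therefore less than $1$ and nondecreasing in $j$.

Suppose that a solve occurs at step $n$ and the later solves occur at $n+S$. The cost from step $n$ onward, without the charge at $n$, is
\[
\gamma^n\big(\ell(n)/\rho-C\,G_a(S)\big),\qquad a_j=\delta_{n+j}/(\rho C).
\]
Thus the part of an optimal schedule after $n_k$, shifted by $-n_k$, maximizes the corresponding $G_a$. Its least element is $\Delta_k$. Lemma~\ref{lem:exchange} with $r_j=\delta_{n_{k+1}+j}/\delta_{n_k+j}$ gives $\Delta_k\le\Delta_{k+1}$.

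For the last claim, use induction from $n_0=n_0'=1$. If $n_k\le n'_k<\infty$, apply the lemma with $r_j=(C/C')\,\delta_{n'_k+j}/\delta_{n_k+j}$. It gives $n_{k+1}-n_k\le n'_{k+1}-n'_k$, so $n_{k+1}\le n'_{k+1}$. In particular, $n_k$ is finite whenever $n_k'$ is. \qed

\subsection{Proof of Example~\ref{ex:convex}}
Minimizing $J$ is the same as maximizing $40\sum_{k\ge1}2^{1-n_k}(d_k-4/5)$. First let $\eta=0$. An optimal schedule has no re-solve after step~4: such a re-solve would have $d_k\ge1$ by \eqref{eq:delete}, and moving it to step~4 would increase the sum. The remaining schedules have the following values.
\[
\begin{array}{c|cccccccc}
S&\emptyset&\{2\}&\{3\}&\{4\}&\{2,3\}&\{2,4\}&\{3,4\}&\{2,3,4\}\\\hline
\text{value}&0&4&12&11&6&10&13&7
\end{array}
\]
So $\{3,4\}$ is the unique optimum. Schedules that differ from it on $\{2,3,4\}$ form a compact set, and $J$ converges uniformly as $\eta\to0$. For small $\eta$, every optimal schedule therefore has $n_1=3$ and $n_2=4$. \qed

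\section{Omitted Proofs in Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:compare}}
Fix an optimal policy and assume that $S$ is finite, as otherwise there is nothing to prove. Put $s_0=0$ and $s_n=\E R(x_n)-\ell(n)$. In both models $s_n\ge0$, and $s_n$ is finite because the optimal cost is. Define
\[
u_j=s_j+C\,\E\xi_j,\qquad v_1=0,\qquad v_j=C\,\ind\{j\in S\}+\delta_j\frac{1-\gamma^{w_j}}\rho\quad(j\ge2).
\]

For $n\ge1$, consider the policy that follows the optimal one before step $n$ and afterwards solves exactly at the steps of $S\cup\{1\}$. Each of its solves at a step $m\ge n$ installs a solution with expected loss $\ell(m)$. If this infimum is not attained, use rules within $\eta$ of it and let $\eta\to0$ in \eqref{eq:deviation} below.

At a step $i\ge n$, the expected loss of this policy exceeds $\ell(i)$ by at most
\[
s_{n-1}+\sum_{j=\max\{n,2\}}^{i}\delta_j\,\ind\{i<j+w_j\}.
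\]
Indeed, if its last solve was at $m\in[n,i]$, the sum equals $\ell(m)-\ell(i)$. If it has not solved in $[n,i]$, the sum equals $\ell(n-1)-\ell(i)$ and the policy still holds $x_{n-1}$. Optimality therefore gives
\begin{equation}\label{eq:deviation}
\sum_{j=n}^T\gamma^{j-n}u_j\le\frac{s_{n-1}}\rho+\sum_{j=n}^T\gamma^{j-n}v_j .
\end{equation}

Fix a finite $T'\le T$. Add the inequalities \eqref{eq:deviation} with weight $1$ for $n=1$ and weight $\rho$ for $2\le n\le T'$. The coefficient of $u_j$, and of $v_j$, is
\[
\gamma^{j-1}+\rho\sum_{n=2}^{\min\{j,T'\}}\gamma^{j-n}=\gamma^{\max\{j-T',0\}}.
\]
All terms are nonnegative, so
\[
\sum_{j=1}^{T'}\big(s_j+C\,\E\xi_j\big)\le\sum_{j=1}^{T'-1}s_j+\sum_{j=1}^Tv_j .
\]
Cancel the $s_j$ and let $T'$ increase to $T$. This gives the first inequality of \eqref{eq:compare}. The second follows from $1-\gamma^w\le\min\{\rho w,1\}$. \qed

\subsection{Proof of Lemma~\ref{lem:exchange}}
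List $S$ as $u_1<u_2<\cdots$ and $S'$ as $v_1<v_2<\cdots$. Pad both lists with $\infty$ and put $u_0=0$. Suppose, for a contradiction, that $v_1<u_1$. Let $k\ge1$ be the largest index for which
\[
u_0<v_1<u_1<\dots<v_k<u_k .
\]
One of two cases holds. In Case~1, $v_{k+1}\le u_k$, and we set $m=v_k$. In Case~2, $u_k<v_{k+1}$ and $u_{k+1}\le v_{k+1}$, and we set $m=u_k$. In both cases $m$ is finite. Exchange the parts of the two sets up to $m$:
\[
\tilde S=(S'\cap[1,m])\cup(S\cap(m,\infty)),\qquad
\tilde S'=(S\cap[1,m])\cup(S'\cap(m,\infty)).
\]
We show that $G_{a'}(\tilde S')>G_{a'}(S')$.

Put $h_j=\gamma^{S(j)}-\gamma^{\tilde S(j)}$ and $h'_j=\gamma^{\tilde S'(j)}-\gamma^{S'(j)}$. Both vanish for $j>m$. In Case~1, they agree outside $(u_{k-1},v_k]$, and on that interval $h'_j-h_j=\gamma^{v_{k+1}}-\gamma^{u_k}\ge0$. In Case~2, they agree outside $(v_k,u_k]$, and on that interval $h'_j-h_j=\gamma^{u_{k+1}}-\gamma^{v_{k+1}}\ge0$. Hence $h'_j\ge h_j$ for all $j$. Also, $h_j<0$ on each interval $(u_{i-1},v_i]$ with $1\le i\le k$, and $h_j\ge0$ elsewhere.

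For integers $t\ge0$ and $0\le i<k$, define
\[
F(t)=\sum_{j>t}a_jh_j,\qquad
p_i=\sum_{y\in\tilde S,\ y>u_i}\gamma^y-\sum_{y\in S,\ y>u_i}\gamma^y .
\]
For $1\le i<k$ we have $p_{i-1}-p_i=\gamma^{v_i}-\gamma^{u_i}>0$. Moreover, $p_{k-1}$ equals $\gamma^{v_k}$ in Case~1 and $\gamma^{v_k}-\gamma^{u_k}$ in Case~2. So $0<p_i\le p_0$.

Compare $S$ with the set that agrees with $S$ up to $u_i$ and with $\tilde S$ afterwards. Optimality of $S$ gives $F(u_i)+p_i\ge0$, so $F(u_i)\ge-p_0$ for $0\le i<k$. By the signs of $h_j$, the function $F$ is nondecreasing on $[u_{i-1},v_i]$ for $1\le i\le k$, nonincreasing on $[v_i,u_i]$ for $1\le i<k$, and nonnegative from $v_k$ onward. Hence $F(t)\ge-p_0$ for every $t\ge0$.

With $r_0=0$, summation by parts now yields
\begin{align*}
G_{a'}(\tilde S')-G_{a'}(S')
&=p_0+\sum_{j=1}^mr_ja_jh'_j
\ge p_0+\sum_{j=1}^mr_ja_jh_j\\
&=p_0+\sum_{j=1}^m(r_j-r_{j-1})F(j-1)
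\ge(1-r_m)\,p_0>0 .
\end{align*}
This contradicts the optimality of $S'$. \qed

\end{document}
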